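# An optimal $\Omega(d^2)$ query lower bound for estimating the error-correction fidelity of a low-rank channel from a Stinespring dilation unitary and its inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closeness of an unknown channel to a unitary channel can be estimated to constant accuracy with $O(1)$ queries to a Stinespring dilation unitary and its inverse. We show that this advantage disappears once a quantum code is also optimized. Consider $n$-qubit channels with a two-qubit environment, and a sufficiently small constant additive error. The best entanglement fidelity for transmitting all $n$ qubits can be estimated with $O(1)$ queries. For $n-1$ logical qubits, $\Theta(4^n)$ queries are necessary and sufficient, as for tomography with black-box channel access. The lower bound allows the inverse, transpose and complex conjugate of the dilation unitary, and their controlled versions. With a suitable constant-size environment, it extends to code dimension equal to any fixed fraction in $(0,1)$ of the system dimension. For a larger constant environment and redundancy, $\Omega(4^n)$ queries are needed even to distinguish channels that have an exact code from channels on which every code has constant error. The proof hides a code in Gaussian random matrices and converts a low-degree likelihood bound into a query bound by analytic continuation.

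---

*Introduction.—* The cost of learning a property of a quantum channel depends on how the channel can be accessed. An experimenter may have only its input and output ports. Someone who holds a circuit for it can also reach the environment, run the circuit backwards, and conjugate or transpose it gate by gate [2]. We compare the following models.

**Definition 1 (Access models).** Let $\mathcal E$ be a channel on $\mathbb C^d$. Let $U$ be a unitary on $\mathbb C^d\otimes\mathcal H_E$ with $\mathcal E(\rho)=\operatorname{Tr}_E[U(\rho\otimes|0\rangle\langle0|)U^\dagger]$, called a *Stinespring dilation unitary*.

(i) With *black-box access*, a query applies $\mathcal E$.

(ii) With *dilation access*, a query applies $U$ or $U^\dagger$.

(iii) With *source-code access*, a query applies one of $I,U,U^\dagger,U^{\mathsf T},\overline U$, selected coherently by a control register.

Ancillas, measurements and all operations independent of the oracle are free. An algorithm must succeed for whichever dilation is supplied.

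Stronger access can reduce the cost sharply. Certifying a unitary channel at fixed accuracy takes $\Theta(d)$ black-box queries, but only $\Theta(\sqrt d)$ controlled queries to a dilation and its inverse [3]. Forward access to a dilation already gives an exponential advantage for one discrimination problem [4].

Arihara, Yoshida, Isogai, Taranto and Murao [1] found such an advantage for a natural quantity, the *optimal average gate fidelity* (OAGF). This is the fidelity reached after the best unitary corrections before and after the channel. They estimate it with $O(1)$ queries under dilation access, and prove an $\Omega(\sqrt d)$ lower bound without the inverse. Thus an optimization over $d^2$ parameters costs a number of queries independent of $d$.

Unitary corrections remove only coherent errors. To deal with other errors one uses a code and a decoder, whose best joint performance is the basic figure of merit in channel-adapted error correction [5,6]. Approaching this optimum with black-box access requires order $d^2$ queries [7]. Dilation access, however, yields efficient decoders [8], so it might remove that cost as well.

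Known lower bounds do not exclude this. With inverse queries, certification and the estimation of the diamond distance between unitaries cost only $\Theta(\sqrt d)$ [3,9]. The $\Omega(d^2)$ bound of Ref. [10] concerns tomography, whose output is an entire matrix. We therefore ask:

> *Does access to a Stinespring dilation unitary and its inverse still help when the correction may include a quantum code?*

*Main Results.—* For bounded Kraus rank and sufficiently small constant accuracy, we show that it does not improve the worst-case dimension dependence at all. One redundant qubit raises the complexity from $O(1)$ to $\Theta(d^2)$.

**Task 1 (Estimating the optimal coding fidelity).** Let $\Phi_K=|\Phi_K\rangle\langle\Phi_K|$ be the maximally entangled state on $\mathbb C^K\otimes\mathbb C^K$, where $K\le d$. Define

$$F_K(\mathcal E):=\max_{C,\mathcal R}\ \langle\Phi_K|\,(\mathcal I\otimes\mathcal R\circ\mathcal E)\big[(I\otimes C)\Phi_K(I\otimes C^\dagger)\big]\,|\Phi_K\rangle. \tag{1}$$

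Here $C:\mathbb C^K\to\mathbb C^d$ ranges over isometries and $\mathcal R$ over decoding channels. The task is to estimate $F_K(\mathcal E)$ to additive error $\epsilon$ with probability at least $2/3$.

Like the OAGF, $F_K$ is independent of the dilation and of the input and output bases. Taking $K=d$ and restricting $\mathcal R$ to be unitary gives the OAGF up to an affine rescaling.

We write $F_K^*\ge F_K$ for the value obtained when the encoded state in Eq. (1) is replaced by an arbitrary state on $\mathbb C^K\otimes\mathbb C^d$. The optimum over general encoding channels lies between $F_K$ and $F_K^*$.

The upper bounds follow quickly from Ref. [1] and from state tomography [11].

**Theorem 1 (Upper bounds).** *Suppose that $\mathcal E$ has Kraus rank at most a known $r$.*

*(i) For $K=d$, Task 1 can be solved under dilation access with a number of queries depending only on $r$ and $\epsilon$.*

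*(ii) For $K\ge\delta d$, Task 1 can be solved with $O(rd^2/(\delta\epsilon)^2)$ black-box queries.*

Our main result matches the second bound in the strongest model.

**Theorem 2 (Lower bound with source-code access).** *For every $\delta\in(0,1/2]$ there are $\epsilon,c>0$ with the following property. Let $d$ be sufficiently large and $\delta d\le K\le(1-\delta)d$. Any algorithm that solves Task 1 to accuracy $\epsilon$ for all dilation unitaries with $\dim\mathcal H_E=\lceil d/K\rceil+2$ makes at least $cd^2$ source-code queries. The same holds for estimating any quantity between $F_K$ and $F_K^*$.*

Setting $d=2^n$ and $K\in\{d,d/2\}$ gives the following.

**Corollary 3 (The cost of one redundant qubit).** *Fix a sufficiently small absolute constant $\epsilon$, and consider $n$-qubit channels with a two-qubit environment. For $n$ logical qubits, Task 1 takes $O(1)$ queries under dilation access. For $n-1$ logical qubits, it takes $\Theta(4^n)$ queries in each of the three access models.*

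*Proof sketch of Theorem 2.* A subspace is an exact code when certain Hermitian matrices determined by the channel compress to scalars on it [12]. We start from $m$ independent Gaussian matrices of size $D=\Theta(d)$. If $m\alpha\gg\log(1/\alpha)$, no subspace of dimension $\alpha D$ makes their compressions much smaller than typical. In a second ensemble we plant such a subspace, by lowering the variance on it and rebalancing the variance elsewhere.

We expand the difference of acceptance probabilities in Hermite polynomials. If $m\alpha^2\ll1$, the degrees up to order $D^2$ contribute little. For the higher degrees, we use that a $t$-query acceptance probability extends to complex matrices $X+iY$ with growth at most $e^{2t\|Y\|_\infty}$. This bounds their contribution by $e^{O(t)-\Omega(D^2)}$.

Finally, we pack all the constraints into three matrices, which one environment qubit can monitor. We insert the resulting channel as a rare error on a small block of $\mathbb C^d$. The full proof is in Secs. SIII and SIV of the Supplemental Material (SM). ∎

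*Hardness of detecting exact codes.—* The two fidelities compared in Theorem 2 are both below one. With a larger constant environment, the lower bound also holds when one of them equals one.

**Theorem 4 (Exact codes cannot be detected).** *There are absolute constants $b,r\in\mathbb N$ and $\epsilon>0$ with the following property. Let $K=2^{n-b}$. For $n$-qubit channels with $\dim\mathcal H_E=r$, distinguishing $F_K(\mathcal E)=1$ from $F_K^*(\mathcal E)\le1-\epsilon$ with probability $2/3$ requires $\Omega(4^n)$ source-code queries.*

This also limits protocols that perform error correction without describing the code. In a *coding protocol*, an encoder and a decoder transmit a state through one use of $\mathcal E$. Both may query the oracle. They may share classical information, including results of earlier queries, but no entanglement and no other quantum channel.

**Corollary 5 (Lower bound for coding protocols).** *Take $b,r,\epsilon,K$ as in Theorem 4. Suppose that a coding protocol reaches entanglement fidelity at least $1-\epsilon/2$ whenever $\dim\mathcal H_E=r$ and $F_K(\mathcal E)=1$. Then it makes $\Omega(4^n)$ source-code queries.*

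*Proof sketch of Theorem 4.* We add a slack space in which the encoder can cancel small compressions exactly, and one more constraint that limits how much slack is used. The slack suffices in the planted ensemble, but not in the unplanted one. Details are in Sec. SIV of the SM. ∎

*Discussion.—* For low-rank channels, optimizing the decoder preserves the constant query complexity found in Ref. [1], whereas optimizing the code can cost as much as tomography. To our knowledge, no $\Omega(d^2)$ lower bound was known for an operationally defined scalar property of such channels at constant accuracy when inverse queries are allowed.

Two earlier results have a similar form. Spectrum estimation from copies of a state is nearly as hard as tomography [13]. Testing 3-colorability of a bounded-degree graph needs linearly many queries, classically [14] and quantumly [15].

Our hard instance is a matrix analogue of a degree-balanced planted independent set. We took the idea of quiet planting, and its analysis by the low-degree likelihood ratio, from average-case complexity [16–18]. The polynomial method [19,20] does not directly connect that analysis to queries, because our acceptance probabilities are not polynomials in the Gaussian entries. The analytic continuation supplies this connection. A different Fourier-analytic restriction, for matrix-vector queries, is used in Ref. [21].

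We have not optimized the constants. The accuracies in our lower bounds are very small, and $b$ and $r$ in Theorem 4 are large. Some condition like $K\ge\delta d$ is necessary at bounded rank, since exact codes of dimension of order $d/r^4$ always exist [22]. We leave open Kraus ranks two and three, and exact codes with one redundant qubit.

---

# Supplemental Material.

## SI. Notation and definitions.

We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the unnormalized Schatten norms, and $\Pi_{\mathcal S}$ for the projector onto a subspace $\mathcal S$.

Let $\mathcal N$ be a channel with Kraus operators $N_i$ and Stinespring isometry $\mathsf V=\sum_iN_i\otimes|i\rangle$. Its input and output dimensions may differ. For a linear map $C$ from $\mathbb C^K$ into the input space, define

$$\|C\|_{\mathcal N}:=\max_{\sum_eR_e^\dagger R_e\le I}\Big(\sum_{e,i}|\operatorname{Tr}R_eN_iC|^2\Big)^{1/2}.$$

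Completing $\{R_e\}$ to a channel only adds terms to the sum. By linearity, a pure input state is optimal for $F_K^*$. Hence

$$F_K(\mathcal N)=\max_{C^\dagger C=I}\frac{\|C\|_{\mathcal N}^2}{K^2},\qquad F_K^*(\mathcal N)=\max_{\|C\|_2^2=K}\frac{\|C\|_{\mathcal N}^2}{K^2}.$$

The next lemma collects versions of standard facts [12,23,24].

**Lemma S1.** *Let $K$ be at most the input dimension. For an operator $O$ on the environment, write $A_O=\mathsf V^\dagger(I\otimes O)\mathsf V$.*

*(a) $\|\cdot\|_{\mathcal N}$ is a seminorm and $\|C\|_{\mathcal N}\le\|C\|_1$. Also $\|CV^\dagger\|_{\mathcal N}\le\|C\|_{\mathcal N}$ for every isometry $V$ defined on $\mathbb C^K$.*

*(b) If $C$ is an isometry and $C^\dagger A_OC$ is a scalar for every $O$, then $\|C\|_{\mathcal N}=K$.*

*(c) Let $C$ be a contraction with $\|C\|_{\mathcal N}^2\ge(1-\eta)K^2$, and let $O$ be a Hermitian contraction. If the positive and negative parts of $A_O$ each have rank at most $K-\ell$, where $\ell\ge1$, then*
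$$\|C^\dagger A_OC\|_1\le2\sqrt\eta\,K(1+K/\ell).$$

*(d) If $\|C'\|_2^2=K$ and $\|C'\|_{\mathcal N}^2\ge(1-\eta)K^2$, then some isometry $C$ satisfies $\|C'-C\|_2^2\le2\eta K$.*

*Proof.* (a) A maximum of seminorms is a seminorm. For unit vectors $u,w$ we have $\sum_{e,i}|\langle w|R_eN_i|u\rangle|^2\le1$, so the singular value decomposition gives the trace-norm bound. For the last claim, use the family $\{V^\dagger R_e\}$.

(b) This is the Knill–Laflamme theorem [12].

(c) Apply $C$, then $\mathsf V$, then an isometric dilation of an optimal decoding channel, to half of $|\Phi_K\rangle$. The resulting vector $\psi$ has norm at most one. Its projection $\psi_0=|\Phi_K\rangle\otimes\chi$ has squared norm at least $1-\eta$. Thus $\|\psi\psi^\dagger-\psi_0\psi_0^\dagger\|_1\le2\sqrt\eta$. Multiplying by $O$ and tracing out everything except the reference gives

$$\|C^\dagger A_OC-aI\|_1\le2\sqrt\eta\,K$$

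for some real $a$. By the rank assumption, $C^\dagger A_OC$ is nonpositive on some $\ell$-dimensional subspace and nonnegative on another. Compressing to these subspaces gives $\ell|a|\le2\sqrt\eta K$. The triangle inequality proves (c).

(d) Take $C$ from the polar decomposition of $C'$. By (a), $\|C'-C\|_2^2=2K-2\|C'\|_1\le2K(1-\sqrt{1-\eta})\le2\eta K$. ∎

## SII. Query upper bounds.

We use two results from Ref. [1]. First, a channel on $\mathbb C^{d'}$ with Kraus operators $M_j$ has optimal entanglement fidelity to a unitary

$$F_{\rm OEF}=\max_{\|c\|_2=1}\Big\|\sum_jc_jM_j\Big\|_1^2\Big/d'^2.$$

Second, under dilation access this affine rescaling of the OAGF can be estimated with a number of queries depending only on the accuracy.

*Proof of Theorem 1.* (i) Let $N_1,\dots,N_r$ be Kraus operators of $\mathcal E$. A unitary encoder can be absorbed into the decoder, so $F_d=\|I\|_{\mathcal E}^2/d^2$. The operator $\sum_e|e\rangle\otimes R_e$ ranges over all contractions. Duality for the Euclidean and trace norms therefore gives

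$$\|I\|_{\mathcal E}=\max_{\|c\|_2=1}\Big\|\sum_{e,i}c_{ei}\langle e|\otimes N_i\Big\|_1.$$

The matrix $c$ has rank at most $r$, so we may let $e$ take only $r$ values.

Let $\mathcal E'$ act on $\mathbb C^r\otimes\mathbb C^d$ by resetting the first factor and applying $\mathcal E$ to the second. Its Kraus operators are $|0\rangle\langle e|\otimes N_i$, so $F_d(\mathcal E)=r^2F_{\rm OEF}(\mathcal E')$. The unitary $\mathrm{SWAP}\otimes U$ dilates $\mathcal E'$. It suffices to estimate $F_{\rm OEF}(\mathcal E')$ to accuracy $\epsilon/r^2$.

(ii) Let $\mathsf E$ be the normalized Choi state. We have $(I\otimes C)|\Phi_K\rangle=\sqrt{d/K}\,(C^{\mathsf T}\otimes I)|\Phi_d\rangle$. Hence $F_K=(d/K)\max_O\operatorname{Tr}[\mathsf EO]$, where $O$ ranges over a known set of operators with $0\le O\le I$. It suffices to learn $\mathsf E$ to trace-norm error $\delta\epsilon$. A state of rank at most $r$ in dimension $d^2$ can be learned to that error from $O(rd^2/(\delta\epsilon)^2)$ copies [11]. ∎

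## SIII. Query lower bound for a planted subspace.

### A. Hard instance.

Let $s$ be a sufficiently large integer, which is an absolute constant, and set

$$\alpha=4^{-s},\qquad\beta=\frac{\alpha}{1-\alpha},\qquad m=8^s-1,\qquad\rho=\frac{399}{400}.$$

As $s$ grows, $m\beta^2\to0$ and $m\alpha/\log(1/\alpha)\to\infty$. The matrix size $D$ is a large multiple of $2/\alpha$, and $k=\alpha D$. "With high probability" means with probability $1-o(1)$ as $D\to\infty$.

Let $\mathcal X$ be the real space of $m$-tuples of Hermitian $D\times D$ matrices. We give it the inner product $\langle X,Y\rangle=D\sum_a\operatorname{Tr}X_aY_a$, with norm $|X|$. We also write $\|X\|_\infty=\max_a\|X_a\|_\infty$.

For a projector $P$ of rank $k$, define

$$\Lambda=\frac{P-\alpha I}{1-\alpha},\qquad\Delta(X)=(\Lambda X_a\Lambda)_{a=1}^m.$$

The eigenvalues of $\Lambda$ are $1$ and $-\beta$, so

$$\operatorname{Tr}\Lambda=0,\qquad\operatorname{Tr}\Lambda^2=\beta D,\qquad\Lambda^2=(1-\beta)\Lambda+\beta I. \tag{S1}$$

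The map $\Delta$ is self-adjoint on $\mathcal X$, with eigenvalues $1,-\beta,\beta^2$. The eigenspace for $1$ consists of the tuples supported on the range of $P$. We compare two distributions.

- $\mu_N$ is the standard Gaussian measure on $\mathcal X$. The $X_a$ are independent GUE matrices with entry variance $1/D$.
- $\mu_Y$ draws a Haar-random $P$, and then draws $X$ from the centered Gaussian measure with covariance $I-\rho\Delta$.

An *affine family* is a family of unitaries

$$U(X)=U_1\,e^{i(H_0+H_1(X))}\,U_2.$$

Here $U_1,U_2$ are fixed unitaries and $H_0$ is a fixed Hermitian matrix. The map $H_1$ is real-linear, takes Hermitian values, and satisfies $\|H_1(X)\|_\infty\le\|X\|_\infty$.

**Theorem S2.** *For sufficiently large fixed $s$ there is $c_0>0$ such that the following holds for all large $D$. If an algorithm makes $t\le c_0D^2$ source-code queries to an affine family $U(X)$, then its acceptance probabilities under $X\sim\mu_Y$ and $X\sim\mu_N$ differ by at most $1/5$.*

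### B. Review of concentration inequalities.

We use four known results.

**(F1)** An $\ell\times\ell$ GUE matrix $G$ with entry variance $1/\ell$ satisfies $\mathbb E\operatorname{Tr}G^2=\ell$ and $\mathbb E\operatorname{Tr}G^4=2\ell+1/\ell$. Moreover $\Pr[\|G\|_\infty\le5/2]\to1$ as $\ell\to\infty$ [25].

**(F2)** Decreasing the covariance of a centered Gaussian measure cannot decrease the measure of a symmetric convex set [26].

**(F3)** Let $y$ be a standard Gaussian vector. If a set has measure at least $1/2$, then the distance from $y$ to it exceeds $x$ with probability at most $e^{-x^2/2}$. An $L$-Lipschitz function of $y$ falls more than $x$ below its mean with probability at most $e^{-x^2/(2L^2)}$ [27].

**(F4)** Give $\mathrm U(D)$ the Haar measure and the Hilbert–Schmidt metric. There is an absolute constant $C_0$ such that, for every smooth real $g$ and every $q\ge2$,

$$\|g-\mathbb Eg\|_{L^q}\le C_0\sqrt{q/D}\ \big\||\nabla g|\big\|_{L^q}.$$

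This follows from the logarithmic Sobolev inequality with constant $O(1/D)$ [28] and the moment inequality of Ref. [29].

### C. Proof of Theorem S2.

Let $f(X)\in[0,1]$ be the acceptance probability. We proceed in four steps. The supporting lemma used in Step 4 is proved in Sec. SIII D.

*Step 1. Growth at complex arguments.* Defer all measurements, so that $f(X)=\langle\psi(X)|\Pi|\psi(X)\rangle$ for a fixed projector $\Pi$. Affine families are closed under inversion, transposition, conjugation, direct sums, and tensoring with an identity. Every query operator is therefore an affine family.

Extend $H_1$ complex-linearly. For $X,Y\in\mathcal X$, the Lie product formula gives

$$\big\|e^{i(H_0+H_1(X))-H_1(Y)}\big\|_\infty\le e^{\|Y\|_\infty}.$$

Hence $f(X+iY):=\langle\psi(X-iY)|\Pi|\psi(X+iY)\rangle$ is entire, and

$$|f(X+iY)|\le e^{2t\|Y\|_\infty}. \tag{S2}$$

By Cauchy's estimates, every derivative of $f$ is bounded on $\mathcal X$.

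*Step 2. Hermite expansion.* Fix $P$. Choose orthonormal coordinates on $\mathcal X$ in which $\Delta$ is diagonal, with eigenvalues $\xi_i\in[-1,1]$.

For $|u|<1$, the density of $N(0,1-u)$ relative to $N(0,1)$ has the $L^2$ expansion $\sum_j(-u/2)^j\mathrm{He}_{2j}/j!$. Take the product over coordinates. For real $|z|<1$, the density of $N(0,I-z\Delta)$ relative to $\mu_N$ is then $\sum_jz^jL_{j,P}$, where $L_{j,P}$ has pure Hermite degree $2j$. Gaussian integration by parts gives

$$a_j(P):=\mathbb E_{\mu_N}[fL_{j,P}]=\frac1{j!}\,\mathbb E_{\mu_N}\Big[\Big(-\frac12\sum_i\xi_i\partial_i^2\Big)^jf\Big]. \tag{S3}$$

The quantity to be bounded is

$$\mathbb E_{\mu_Y}f-\mathbb E_{\mu_N}f=\sum_{j\ge1}\rho^j\,\mathbb E_Pa_j(P). \tag{S4}$$

We split this sum at $j_0=\lfloor\beta^2D^2/2\rfloor$.

*Step 3. High degrees.* Let $\tilde f(Z)=\mathbb E_{G\sim\mu_N}f(G+Z)$ be the Segal–Bargmann transform of $f$. It is entire. For real $W$, a change of variables gives

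$$\tilde f(Z+W)=\mathbb E_G\big[f(G+Z)\,e^{\langle G,W\rangle-\langle W,W\rangle/2}\big].$$

Both sides are entire in $W$ when the inner product is extended bilinearly. Taking $Z=X+iY_1$ and $W=iY_2$, and using Eq. (S2), we obtain

$$|\tilde f(X+iY_1+iY_2)|\le\exp\big(2t\|Y_1\|_\infty+|Y_2|^2/2\big).$$

Let $\mathcal K=\{Y\in\mathcal X:\|Y\|_\infty\le3\}$. Choosing $Y_1$ to be the point of $\mathcal K$ nearest to $Y$ gives

$$|\tilde f(X+iY)|\le\exp\big(6t+\operatorname{dist}(Y,\mathcal K)^2/2\big). \tag{S5}$$

For complex $|\zeta|<1$ and $y\sim\mu_N$, let $Z_\zeta$ have coordinates $\zeta\sqrt{-\xi_i}\,y_i$, with any fixed choice of square roots. Its imaginary part is $Ty$, where $T$ is a real diagonal map of norm at most $|\zeta|$.

By (F1) and (F2), the set $\{y:Ty\in\mathcal K\}$ has measure at least $1/2$ for large $D$. The distance from $Ty$ to $\mathcal K$ is at most $|\zeta|$ times the distance from $y$ to this set. Equation (S5) and (F3) now give

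$$\mathbb E_y|\tilde f(Z_\zeta)|\le e^{6t}\Big(1+\int_0^\infty|\zeta|^2x\,e^{-(1-|\zeta|^2)x^2/2}\,dx\Big)=\frac{e^{6t}}{1-|\zeta|^2}.$$

By the theorems of Fubini and Morera, $\Psi(\zeta)=\mathbb E_y\tilde f(Z_\zeta)$ is analytic in the unit disc, and its Taylor coefficients can be computed under the expectation. By Wick's formula and Eq. (S3), the coefficient of $\zeta^{2j}$ is

$$\frac{(2j-1)!!}{(2j)!}\Big(-\sum_i\xi_i\partial_i^2\Big)^j\tilde f(0)=a_j(P).$$

Cauchy's estimate on the circle $|\zeta|^2=\sqrt\rho$ gives $|a_j(P)|\le e^{6t}\rho^{-j/2}/(1-\sqrt\rho)$. Therefore

$$\sum_{j>j_0}\rho^j|a_j(P)|\le\frac{e^{6t}\rho^{j_0/2}}{(1-\sqrt\rho)^2}. \tag{S6}$$

With $c_0=\beta^2\log(1/\rho)/30$, the right-hand side is $e^{-\Omega(D^2)}$.

*Step 4. Low degrees.* Let $P'$ be an independent copy of $P$, with associated $\Lambda'$ and $\Delta'$. Set $\tau_l=\operatorname{Tr}(\Lambda\Lambda')^l$, which is real by cyclicity of the trace.

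The map $X\mapsto AXA^\dagger$ on Hermitian matrices has trace $|\operatorname{Tr}A|^2$. Hence $(\Delta\Delta')^l$ has trace $m\tau_l^2$ on $\mathcal X$. The Gaussian integral of the product of the two densities is

$$\sum_jz^{2j}\,\mathbb E_{\mu_N}[L_{j,P}L_{j,P'}]=\det(I-z^2\Delta\Delta')^{-1/2}=e^{\varphi(z^2)},\qquad\varphi(w):=\frac m2\sum_{l\ge1}\frac{w^l\tau_l^2}{l}.$$

The series $\varphi$ has nonnegative coefficients and no constant term. Using Cauchy–Schwarz, $0\le f\le1$, and the orthogonality of different degrees, we obtain

$$\Big|\sum_{j=1}^{j_0}\rho^j\,\mathbb E_Pa_j(P)\Big|^2\le\mathbb E_{P,P'}\sum_{j=1}^{j_0}\rho^{2j}\,[w^j]e^{\varphi(w)}\le\sum_{j=1}^{j_0}\frac{\mathbb E\,\varphi(\rho^2)^j}{j!}. \tag{S7}$$

For $1\le j\le j_0$, Lemma S3 with $q=2j$ and Minkowski's inequality give

$$\|\varphi(\rho^2)\|_{L^j}\le C_2^2\,m\beta^2j\sum_{l\ge1}l^5\rho^{2l}=:C_3\,m\beta^2j,$$

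where $C_3$ does not depend on $s$. Since $j^j/j!\le e^j$, Eq. (S7) is at most $\sum_{j\ge1}(eC_3m\beta^2)^j$. This is at most $1/100$ for large $s$.

Together with Eq. (S6), this bounds the absolute value of Eq. (S4) by $1/10+e^{-\Omega(D^2)}\le1/5$. ∎

### D. Supporting lemma.

**Lemma S3 (Moments of the overlaps).** *There is a constant $C_2$, independent of $s$, such that for all large $D$, all $l\ge1$ and all $2\le q\le\beta^2D^2$,*

$$\|\tau_l\|_{L^q}\le C_2\,l^3\beta\sqrt q.$$

*Proof.* Fix $\Lambda$ and write $\Lambda'=V\Lambda V^\dagger$ with $V$ Haar-random.

*Fluctuations.* The function $S=\|\Lambda\Lambda'\|_2=\|\Lambda V\Lambda\|_2$ is smooth and 1-Lipschitz in $V$. By Eq. (S1), $\mathbb ES^2=(\operatorname{Tr}\Lambda^2)^2/D=\beta^2D$. Thus (F4) gives $\|S\|_{L^q}\le(1+C_0)\beta\sqrt D$ in the stated range of $q$.

Along $V\mapsto e^{ixH}V$, with $H$ Hermitian, the derivative of $\tau_l$ at $x=0$ is

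$$il\operatorname{Tr}\big[H\big((\Lambda'\Lambda)^l-(\Lambda\Lambda')^l\big)\big].$$

Since $\|\Lambda\|_\infty=1$, we have $|\nabla\tau_l|\le2lS$. A second use of (F4) gives

$$\|\tau_l-\mathbb E\tau_l\|_{L^q}\le C_1l\beta\sqrt q,\qquad C_1=2C_0(1+C_0). \tag{S8}$$

*Means.* We use a Schwinger–Dyson equation [25]. Define $u_j=\operatorname{Tr}[\Lambda(\Lambda'\Lambda)^j]$ and $u_j'=\operatorname{Tr}[(\Lambda'\Lambda)^j\Lambda']$. By Eq. (S1), $u_0=u_0'=0$ and

$$u_j=(1-\beta)\tau_j+\beta u'_{j-1},\qquad u'_j=(1-\beta)\tau_j+\beta u_{j-1}.$$

Hence the $L^2$ norms of $u_j$ and $u_j'$ are at most $\max_{1\le i\le j}\|\tau_i\|_{L^2}$.

By Haar invariance, the derivative of $\operatorname{Tr}[H(\Lambda'\Lambda)^l]$ along $V\mapsto e^{ixH}V$ has mean zero. Sum this identity over a Hilbert–Schmidt orthonormal basis of Hermitian $H$, using $\sum_H\operatorname{Tr}[HAHB]=\operatorname{Tr}A\operatorname{Tr}B$. The result is

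$$D\,\mathbb E\tau_l=\sum_{j=0}^{l-1}\mathbb E[u'_ju_{l-1-j}]-\sum_{j=1}^{l-1}\mathbb E[\tau_j\tau_{l-j}].$$

Thus $\mathbb E\tau_1=0$, and $|\mathbb E\tau_l|\le(2l/D)\max_{1\le j<l}\|\tau_j\|_{L^2}^2$ for $l\ge2$.

We claim that $|\mathbb E\tau_l|\le l\beta$ for $l\le D^{1/3}$. If this holds for all smaller indices, Eq. (S8) gives

$$|\mathbb E\tau_l|\le2(1+2C_1)^2l^3\beta^2/D\le l\beta$$

for large $D$. This proves the claim by induction.

For $l>D^{1/3}$ we have $|\tau_l|\le\|\Lambda\|_2\|\Lambda'\|_2=\beta D\le\beta l^3$. So $|\mathbb E\tau_l|\le\beta l^3$ for every $l$, and Eq. (S8) completes the proof. ∎

## SIV. Query lower bounds for the coding fidelity.

From now on $s$ is fixed, and implied constants may depend on it.

### A. From small compressions to vanishing compressions.

Set $\theta=\alpha$ and $\lambda=\theta m\sqrt\alpha/4\le1/4$. For an integer $h\ge D+2mk$, write $\mathbb C^h=\mathbb C^D\oplus\mathcal S$. In the slack space $\mathcal S$, choose mutually orthogonal projectors $\Pi_{a,\pm}$ of rank $k$, for $a=1,\dots,m$. Define the Hermitian contractions

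$$A_0=I_D\oplus(-I_{\mathcal S}),\qquad A_a=\sin(\theta X_a)\oplus\lambda(\Pi_{a,+}-\Pi_{a,-}). \tag{S9}$$

**Proposition S4.** *There is an absolute constant $\epsilon_0>0$ such that the following statements hold with high probability.*

*(Y) If $X\sim\mu_Y$, some projector $\Pi$ of rank $k$ satisfies $\Pi A_j\Pi=0$ for $j=0,\dots,m$.*

*(N) If $X\sim\mu_N$, every $0\le W\le I$ with $\operatorname{Tr}W\ge3k/4$ satisfies*
$$\operatorname{Tr}(W-W^2)+\sum_{j=0}^m\|WA_jW\|_2^2\ge\epsilon_0D.$$

*Proof.* The Gaussian covariances in both ensembles are at most $(1+\beta)I$. By (F1) and (F2), $\|X\|_\infty\le3$ with high probability. On this event, for large $s$,

$$\|\sin(\theta X_a)-\theta X_a\|_\infty\le(3\theta)^3/6\le0.01\,\theta\sqrt\alpha. \tag{S10}$$

*Planted case.* Let $Q:\mathbb C^k\to\mathbb C^D$ be an isometry onto the range of $P$. Then $Q^\dagger X_aQ$ is $\sqrt{(1-\rho)\alpha}=\sqrt\alpha/20$ times a normalized $k\times k$ GUE matrix. By (F1) and Eq. (S10), with high probability $Y_a:=Q^\dagger\sin(\theta X_a)Q$ satisfies $\|Y_a\|_\infty\le\theta\sqrt\alpha/4=\lambda/m$.

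Define $Z:\mathbb C^k\to\mathbb C^h$ to have component $Q/\sqrt2$ in $\mathbb C^D$, and component

$$\Big(\frac{I\mp(m/\lambda)Y_a}{4m}\Big)^{1/2}$$

in the range of $\Pi_{a,\pm}$. Then $Z^\dagger Z=I/2+I/2$, $Z^\dagger A_0Z=I/2-I/2$, and $Z^\dagger A_aZ=Y_a/2-Y_a/2$. Take $\Pi=ZZ^\dagger$.

*Null case.* Put $k'=k/2$. We first show that, with high probability, every isometry $Q:\mathbb C^{k'}\to\mathbb C^D$ satisfies

$$\sum_a\|Q^\dagger\sin(\theta X_a)Q\|_1\ge0.3\,\theta mk'\sqrt\alpha=1.2\,\lambda k'. \tag{S11}$$

For fixed $Q$, the matrix $Q^\dagger X_aQ$ is $\sqrt{\alpha/2}$ times a normalized $k'\times k'$ GUE matrix $G$. By (F1) and Hölder's inequality,

$$\mathbb E\|G\|_1\ge(\mathbb E\operatorname{Tr}G^2)^{3/2}/(\mathbb E\operatorname{Tr}G^4)^{1/2}\ge k'/\sqrt3.$$

Thus $\sum_a\|Q^\dagger X_aQ\|_1$ has mean at least $0.4\,mk'\sqrt\alpha$. It is $\sqrt{m\alpha/2}$-Lipschitz on $\mathcal X$. By (F3), it falls below $0.35\,mk'\sqrt\alpha$ with probability at most $e^{-mk'^2/400}$.

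By a volume bound, the isometries have an operator-norm net of radius $\sqrt\alpha/150$ and size at most $(450/\sqrt\alpha)^{2Dk'}$. The union bound over this net is $o(1)$, because $m\alpha/1600\ge1+\log(450/\sqrt\alpha)$ for large $s$. When $\|X\|_\infty\le3$, passing from the net to an arbitrary $Q$ loses at most $0.04\,mk'\sqrt\alpha$. Equation (S10) then gives Eq. (S11).

Now suppose that $W$ has trace at least $3k/4$ and that the expression in (N) is at most $\eta D$, with $\eta\le\alpha/8$. The spectral projector $\mathbf 1_{[1/2,1]}(W)$ is within $2\eta D$ of $W$ in trace norm, so its rank is at least $k'$.

Let $Z$ be an isometry from $\mathbb C^{k'}$ into its range. Then $Z=WZ'$ with $\|Z'\|_\infty\le2$. Hence $\|Z^\dagger A_jZ\|_1\le4\sqrt\eta D$ for all $j$.

Let $B$ and $N$ be the components of $Z$ in $\mathbb C^D$ and $\mathcal S$. Then $Z^\dagger A_0Z=2B^\dagger B-I=I-2N^\dagger N$. If $Q$ is the isometry in the polar decomposition of $B$, the inequality $|x-1|\le|x^2-1|$ for $x\ge0$ gives

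$$\|\sqrt2B-Q\|_1\le4\sqrt\eta D.$$

We also have $2\operatorname{Tr}N^\dagger N\le k'+4\sqrt\eta D$. The constraints for $a\ge1$ now imply

$$\sum_a\|Q^\dagger\sin(\theta X_a)Q\|_1\le2\lambda\sum_a\|N^\dagger(\Pi_{a,+}-\Pi_{a,-})N\|_1+O(\sqrt\eta D)\le\lambda k'+O(\sqrt\eta D).$$

For $\eta$ below an absolute constant, this contradicts Eq. (S11). ∎

### B. Channels that monitor given observables.

Let $J_j=\sin B_j$, for $j=1,\dots,M$, where the $B_j$ are Hermitian operators on a space $\mathcal H$. Let $|e_{j,\pm}\rangle$ be unit vectors in an environment, called *pointer states*. Define

$$\mathsf V=\frac1{\sqrt{2M}}\sum_{j,\pm}\Big(\cos\frac{B_j}2\pm\sin\frac{B_j}2\Big)\otimes|j,\pm\rangle\otimes|e_{j,\pm}\rangle.$$

The vectors $|j,\pm\rangle$ form the standard basis of a flag register $\mathbb C^{2M}$. Since $(\cos\frac B2\pm\sin\frac B2)^2=I\pm\sin B$, the map $\mathsf V$ is an isometry and

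$$\mathsf V^\dagger(I\otimes O)\mathsf V=\frac1{2M}\sum_{j,\pm}\langle e_{j,\pm}|O|e_{j,\pm}\rangle\,(I\pm J_j). \tag{S12}$$

Tracing out the environment gives a *monitoring channel* from $\mathcal H$ to $\mathcal H\otimes\mathbb C^{2M}$. By Lemma S1(b), any subspace on which all the $J_j$ compress to zero is an exact code for it.

The isometry $\mathsf V$ is implemented in three steps:

1. Prepare the flag in the uniform superposition.
2. Apply $\exp\big(\frac i2\sum_jB_j\otimes|j\rangle\langle j|\otimes\sigma_y\big)$.
3. Prepare the pointer state, controlled on the flag.

Each matrix in Eq. (S9) is the sine of a Hermitian matrix that is affine in $X$, with linear part of norm at most $\theta\|X\|_\infty$. For the observables used below, only step 2 depends on $X$, and it is an affine family.

### C. Proofs of Theorem 4 and Corollary 5.

*Proof of Theorem 4.* Set $M=m+1=8^s$, $b=3s+2$, $K=2^{n-b}$, $D=K/2^{s+2}$ and $h=K+k$. Then $K\ge D+2mk$.

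Let $\mathcal H=\mathcal A\oplus\mathbb C^h$ with $\dim\mathcal A=K-k$, and extend $A_0,\dots,A_m$ by zero on $\mathcal A$. Let $\mathcal N$ be their monitoring channel with orthonormal pointer states.

The space $\mathcal H\otimes\mathbb C^{2M}$ has dimension $4MK=2^n$. Define $\mathcal E$ on it by moving the flag register into the environment and then applying $\mathcal N$. This channel has a dilation with $r=4M^2$ that is an affine family.

Under $\mu_Y$, Proposition S4(Y) shows that the range of $\Pi_{\mathcal A}\oplus\Pi$ is an exact code of dimension $K$. So $F_K(\mathcal E)=1$ with high probability.

Under $\mu_N$, assume that (N) holds, and suppose that $F_K^*(\mathcal E)=F_K^*(\mathcal N)\ge1-\epsilon$. By Lemma S1(a) and (d), some isometry $C$ has $\|C\|_{\mathcal N}\ge(1-\epsilon-\sqrt{2\epsilon})K$.

By Eq. (S12), the observable $|e_{j,+}\rangle\langle e_{j,+}|-|e_{j,-}\rangle\langle e_{j,-}|$ pulls back to $A_j/M$. The negative part of $A_0$ has rank $K+k-D\le K-k$. Every other positive or negative part of an $A_j$ has rank at most $D+k\le K-k$. Lemma S1(c) with $\ell=k$ therefore gives $\|C^\dagger A_jC\|_1=O(\epsilon^{1/4}D)$.

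Since $\dim\mathcal A=K-k$, the range of $C$ contains a $k$-dimensional subspace of $\mathbb C^h$. Its projector $W$ satisfies

$$\|WA_jW\|_2^2\le\|WA_jW\|_1\le\|C^\dagger A_jC\|_1=O(\epsilon^{1/4}D).$$

For a small absolute constant $\epsilon$, this contradicts (N). So $F_K^*(\mathcal E)<1-\epsilon$ with high probability.

A correct algorithm thus distinguishes $\mu_Y$ from $\mu_N$ with advantage $1/3-o(1)$. By Theorem S2, it makes more than $c_0D^2=\Omega(4^n)$ queries. ∎

*Proof of Corollary 5.* Run the protocol on half of $|\Phi_K\rangle$, simulate the use of $\mathcal E$ with one query, and test for $|\Phi_K\rangle$. Conditioned on the shared classical information, the encoder prepares some input state and the decoder applies some channel. The test therefore succeeds with probability at most $F_K^*(\mathcal E)$. By assumption, it succeeds with probability at least $1-\epsilon/2$ when $F_K(\mathcal E)=1$. Repeating it $O(\epsilon^{-2})$ times solves the problem in Theorem 4. ∎

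### D. Reduction to one environment qubit.

Now set $h=D+2mk$ and $v=(m+1)h$. Let $\mathcal V=\mathbb C^h\otimes\mathbb C^{m+1}\otimes\mathbb C^2$, where the last two factors have basis $|l,0\rangle,|l,1\rangle$ with $l\in\mathbb Z_{m+1}$. Fix distinct unit complex numbers $z_l$ in the open upper half-plane, and define

$$\begin{aligned}J_1&=\sum_lI\otimes\big(|l,1\rangle\langle l,0|+\mathrm{h.c.}\big),&J_2&=\sum_lI\otimes\big(z_l|l,1\rangle\langle l,0|+\mathrm{h.c.}\big),\\J_3&=\sum_lI\otimes\big(|l+1,1\rangle\langle l,0|+\mathrm{h.c.}\big),&J_4&=\sum_lA_l\otimes|l,0\rangle\langle l,0|.\end{aligned}$$

The first three are reflections, so they satisfy $J=\sin(\pi J/2)$. Also set $\Theta=I\otimes|0,0\rangle\langle0,0|$.

Let $\mathcal H=\mathcal A\oplus\mathcal V$ with $\dim\mathcal A=\dim\mathcal V=2v$, and extend all five operators by zero on $\mathcal A$. Let $\mathcal N$ be the monitoring channel of $J_1,\dots,J_4$ with a one-qubit environment. Its pointer states are the $\pm1$ eigenvectors of $\sigma_x,\sigma_y,\sigma_z,\sigma_z$, respectively.

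By Eq. (S12), the three Pauli matrices pull back to $J_1/4$, $J_2/4$ and $(J_3+J_4)/4$. We consider codes of dimension $k_1=3v$.

**Lemma S5.** *There is an absolute constant $\epsilon_1\in(0,1)$ with the following properties.*

*(a) If (Y) holds, some isometry $C:\mathbb C^{k_1}\to\mathcal H$ has $\|C\|_{\mathcal N}=k_1$ and $\|\Theta C\|_2^2=k$.*

*(b) If (N) holds, every contraction $C:\mathbb C^{k_1}\to\mathcal H$ with $\|C\|_{\mathcal N}^2\ge(1-\epsilon_1)k_1^2$ has $\|\Theta C\|_2^2\le3k/4$.*

*Proof.* (a) Take the code with projector

$$\Pi_{\mathcal A}\oplus\sum_l\big(\Pi\otimes|l,0\rangle\langle l,0|+(I-\Pi)\otimes|l,1\rangle\langle l,1|\big).$$

It has rank $3v$, and its product with $\Theta$ has trace $k$. All four observables compress to zero on it.

(b) Suppose that $\|C\|_{\mathcal N}^2\ge(1-\eta)k_1^2$. Write $A\approx B$ when $\|A-B\|_2^2=O(\sqrt\eta D)$. Let $W=\Pi_{\mathcal V}CC^\dagger\Pi_{\mathcal V}$, regarded as an operator on $\mathcal V$.

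Lemma S1(a) gives $\|C\|_2^2\ge(1-\eta)k_1$, so $\operatorname{Tr}W\ge v-3\eta v$. For $J\in\{J_1,J_2,J_3+J_4\}$, Lemma S1(c) with $\ell=v$ gives

$$\|WJW\|_2^2\le\operatorname{Tr}(WJWJ)=\|C^\dagger JC\|_2^2=O(\sqrt\eta D). \tag{S13}$$

For a reflection $J$ on $\mathcal V$, direct expansion gives

$$\|W+JWJ-I\|_2^2+2\operatorname{Tr}(W-W^2)=2\operatorname{Tr}(WJWJ)+2(v-\operatorname{Tr}W).$$

Consequently $\operatorname{Tr}(W-W^2)=O(\sqrt\eta D)$ and $J_1WJ_1\approx I-W\approx J_2WJ_2$. It follows that $W\approx(J_1J_2)W(J_1J_2)^\dagger$.

The unitary $J_1J_2$ equals $z_l$ on block $(l,0)$ and $\bar z_l$ on block $(l,1)$. These numbers are all distinct, so the off-diagonal blocks of $W$ are $\approx0$.

Let $W_l$ be the diagonal block of $W$ at $(l,0)$. Then $\operatorname{Tr}(W_l-W_l^2)=O(\sqrt\eta D)$, and the block at $(l,1)$ is $\approx I-W_l$. Reading Eq. (S13) for $J_3+J_4$ block by block gives

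$$W_lA_lW_l\approx0,\qquad W_{l+1}W_l\approx W_l.$$

Starting from $W_0^2\approx W_0$, the second relation gives $W_lW_0\approx W_0$ for $l=0,\dots,m$ by induction. Hence $W_0A_lW_0\approx W_0W_lA_lW_lW_0\approx0$ for every $l$.

For a sufficiently small absolute constant $\eta=\epsilon_1$, property (N) forces $\operatorname{Tr}W_0<3k/4$. Finally, $\operatorname{Tr}W_0=\|\Theta C\|_2^2$. ∎

### E. Proof of Theorem 2.

*Step 1. The channel.* The ratio $\omega=k/k_1$ is an absolute constant. Set $\kappa_0=\min\{\delta/11,\epsilon_1\omega/200\}$, and take the largest admissible $D$ with $k_1\le\kappa_0K$. For large $d$ we have $D=\Theta(d)$ and $\kappa:=k_1/K\in[\kappa_0/2,\kappa_0]$. Put

$$p=\kappa^6,\qquad\nu=\epsilon_1\kappa,\qquad G=(I_{\mathcal H}-\nu\Theta)^{1/2}.$$

Decompose $\mathbb C^d=\mathcal G\oplus\mathcal H\oplus\mathcal B$ with $\dim\mathcal G=K-k_1$. Then $\dim\mathcal B=d-K-v\ge32v$, so there is an isometry $\iota:\mathcal H\otimes\mathbb C^8\to\mathcal B$.

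Split $\mathcal B$ as evenly as possible into $u=\lceil d/K\rceil-1\le1/\delta$ blocks $\mathcal B_a$. Each has dimension at most $K-\lfloor v/u\rfloor$, which is at most $(1-p)K$ for large $d$.

Let $N_1,N_2$ be the Kraus operators of $\mathcal N$ from Sec. SIV D. Define $\mathcal E$ by the Kraus operators

$$L_0=\Pi_{\mathcal G}+(I-pG^2)^{1/2}\Pi_{\mathcal H},\qquad L_i=\sqrt p\,\iota N_iG\Pi_{\mathcal H}\ \ (i=1,2),\qquad L_{2+a}=\Pi_{\mathcal B_a}\ \ (1\le a\le u).$$

They satisfy $\sum_jL_j^\dagger L_j=I$, and there are $\lceil d/K\rceil+2$ of them.

To dilate $\mathcal E$ with an environment of this dimension, first apply a fixed unitary extending

$$\psi\otimes|0\rangle\mapsto L_0\psi\otimes|0\rangle+\sqrt p\,\iota\big(G\Pi_{\mathcal H}\psi\otimes|\mathrm{unif}\rangle\big)\otimes|1\rangle+\sum_a\Pi_{\mathcal B_a}\psi\otimes|2+a\rangle,$$

where $|\mathrm{unif}\rangle$ is the uniform flag state. Next apply step 2 of Sec. SIV B on $\operatorname{range}(\iota)\otimes|1\rangle$. Finally, prepare the pointer states by a fixed unitary on $\operatorname{range}(\iota)\otimes\operatorname{span}\{|1\rangle,|2\rangle\}$. This dilation is an affine family.

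*Step 2. The planted case.* Assume (Y). Let $C_0$ be the isometry from Lemma S5(a), and encode with $C=I_{\mathcal G}\oplus C_0$. Decode with $C^\dagger$ on the code space, and with an optimal decoder for $GC_0$ on the range of $\iota$. These two subspaces are orthogonal, so

$$F_K(\mathcal E)\ge\frac{(\operatorname{Tr}C^\dagger L_0C)^2+p\|GC_0\|_{\mathcal N}^2}{K^2}.$$

The inequality $\sqrt{1-x}\ge1-x/2-x^2/2$ on $[0,1]$ gives

$$\operatorname{Tr}C^\dagger L_0C\ge K-p(k_1-\nu k)/2-p^2k_1/2.$$

Since $\|I-G\|_\infty\le\nu$, Lemma S1(a) gives $\|GC_0\|_{\mathcal N}\ge(1-\nu)k_1$. Therefore

$$F_K(\mathcal E)\ge1-p\kappa+p\kappa^2\,(1+\epsilon_1\omega-3\kappa). \tag{S14}$$

*Step 3. The null case.* Assume (N). Let $C:\mathbb C^K\to\mathbb C^d$ satisfy $\|C\|_2^2=K$, and let $\{R_e\}$ be any decoder. Lemma S1(a), applied to the identity channel, gives

$$\sum_e|\operatorname{Tr}R_eL_jC|^2\le\|L_jC\|_1^2\le\operatorname{rank}(L_jC)\,\|L_jC\|_2^2.$$

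We use this with rank at most $K$ for $L_0$, and rank at most $(1-p)K$ for $L_{2+a}$. The terms from $L_1$ and $L_2$ sum to at most $p\|G\Pi_{\mathcal H}C\|_{\mathcal N}^2$. Adding these bounds gives

$$\frac{\|C\|_{\mathcal E}^2}{K^2}\le1+p\,\Xi(C),\qquad\Xi(C):=\frac{\nu\|\Theta C\|_2^2-\|(I-\Pi_{\mathcal G})C\|_2^2}{K}+\frac{\|G\Pi_{\mathcal H}C\|_{\mathcal N}^2}{K^2}. \tag{S15}$$

Suppose first that $C$ is an isometry. Since $\dim\mathcal G=K-k_1$, there is an isometry $V:\mathbb C^{k_1}\to\mathbb C^K$ with $\Pi_{\mathcal G}CV=0$. Define the contraction $C_0=\Pi_{\mathcal H}CV$ and the number $x=\|(I-\Pi_{\mathcal G})C(I-VV^\dagger)\|_2^2$. Then

$$\|(I-\Pi_{\mathcal G})C\|_2^2=k_1+x,\qquad\|\Theta C\|_2^2\le\|\Theta C_0\|_2^2+x.$$

The map $\Pi_{\mathcal H}C(I-VV^\dagger)$ has rank at most $4v$, so its trace norm is at most $\sqrt{4vx}$. By Lemma S1(a),

$$\|G\Pi_{\mathcal H}C\|_{\mathcal N}\le y+\sqrt{4vx},\qquad y:=\|C_0\|_{\mathcal N}+\nu k_1.$$

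Maximizing a quadratic in $\sqrt x$ gives

$$(y+\sqrt{4vx})^2-(1-\nu)Kx\le\frac{y^2}{1-4v/((1-\nu)K)}\le(1+4\kappa)\,y^2.$$

Using $y^2\le\|C_0\|_{\mathcal N}^2+3\nu k_1^2$ and $\|C_0\|_{\mathcal N}\le k_1$, we obtain

$$\Xi(C)\le-\kappa+\kappa^2\Big(\frac{\|C_0\|_{\mathcal N}^2}{k_1^2}+\epsilon_1\frac{\|\Theta C_0\|_2^2}{k_1}+11\kappa\Big).$$

If the first ratio is below $1-\epsilon_1$, the first two terms in the parentheses sum to at most $1$. Otherwise, Lemma S5(b) bounds their sum by $1+3\epsilon_1\omega/4$. The latter bound therefore holds for every isometry.

Now let $C'$ attain $F_K^*(\mathcal E)$. If this value is at least $1-p$, Lemma S1(d) gives an isometry $C$ with $\|C'-C\|_2\le\sqrt{2pK}$. Up to sign, each of the three terms of $\Xi$ is the square of a seminorm bounded by $\|\cdot\|_2/\sqrt K$. Hence $\Xi(C')\le\Xi(C)+6\sqrt{2p}\le\Xi(C)+9\kappa^3$. Equation (S15) then gives

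$$F_K^*(\mathcal E)\le1-p\kappa+p\kappa^2\big(1+\tfrac34\epsilon_1\omega+20\kappa\big). \tag{S16}$$

If $F_K^*(\mathcal E)<1-p$, Eq. (S16) holds trivially.

*Step 4. Query complexity.* Since $\kappa\le\epsilon_1\omega/200$, the bounds in Eqs. (S14) and (S16) differ by at least $\kappa^8\epsilon_1\omega/8$. Take $\epsilon=(\kappa_0/2)^8\epsilon_1\omega/20$, which depends only on $\delta$.

Consider an algorithm that estimates a quantity between $F_K$ and $F_K^*$ to accuracy $\epsilon$. Compare its output with the midpoint of the two bounds. By Proposition S4, this distinguishes $\mu_Y$ from $\mu_N$ with advantage $1/3-o(1)$. Theorem S2 shows that the algorithm makes more than $c_0D^2=\Omega(d^2)$ source-code queries. ∎
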